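# When Is the Branch Factor Free? Tight Regret Bounds for Bayesian Optimistic Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimistic optimisation (BOO) cuts $b$ of the $D$ sides of a cell into $a$ parts each, and pays for the $m=a^b$ children with a single function evaluation. It was designed so that a large branch factor would cost nothing. This paper determines what it does cost. Consider a noiseless sample from a Matérn Gaussian process with smoothness $\nu>2$ and an interior maximiser. Up to polylogarithmic additive terms in the exponent, the regret of BOO with its best depth function after $N$ evaluations is
$$\exp\big(-\Theta(\sqrt{N/w}\,\log a)\big),\qquad w=a^{D-\gcd(b,D)}.$$
Thus BOO can improve on the order $e^{-\Theta(\sqrt N)}$ if and only if $b=D$. If the depths may be visited in any order, the optimal exponent becomes $(N/w)\log a$. Finally, a look-ahead algorithm removes $w$ and attains $m^{-(2+o(1))N/D}$, which is optimal among tree methods.

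## 1. Introduction

We wish to maximise an expensive function $f$ on $\mathcal X=[0,1]^D$ from $N$ noiseless evaluations at points $x_1,\dots,x_N$. Performance is measured by the *simple regret*
$$r_N=\max_{x\in\mathcal X}f(x)-\max_{p\le N}f(x_p).$$

Bayesian optimisation models $f$ by a Gaussian process (GP). Optimistic optimisation instead refines a tree of cells. Its standard representative, SOO (Munos, 2011), has regret $e^{-c\sqrt N}$ near a quadratic maximum. SOO evaluates all $m$ children of each expanded cell, so a larger $m$ leaves fewer expansions.

Tran-The et al. (2021) call this the *strict negative correlation*, and propose BOO to remove it. BOO ranks the leaves by a GP upper confidence bound (UCB) at their centres and evaluates only the node it expands. It comes with a family of partitions $P(m;a,b)$, which cut the $b$ longest sides into $a$ parts each. For $b=D$, $m\approx\sqrt N/2$ and $\nu>4+D/2$, they state the bound $N^{-c\sqrt N}$. Their ablation study finds that $b=1$ does worse than $b=D$ at equal $m$, but they give no bound for $b<D$ and no lower bound. This suggests a question: *for which partitions does one evaluation per expansion really make the branch factor free, and what is its price for the others?*

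The answer is governed by $w=a^{D-\gcd(b,D)}$. For $a$ at most polynomial in $N$, we prove the following rates, up to polylogarithmic additive terms.

| Class of algorithms | Best achievable $\log(1/r_N)$ |
|---|---|
| BOO with any depth function (Theorem 1) | $\Theta(\sqrt{N/w}\,\log a)$ |
| BOO's ranking with any order of depths (Theorem 2) | $\Theta((N/w)\log a)$ |
| Any tree method (Theorem 3) | $(2/D+o(1))\,N\log m$ |

Our contributions are as follows.

- We give matching upper and lower bounds for every partition. The price is not monotone in $b$: for $D=6$ and $b=1,\dots,6$, the exponent of $a$ in $w$ is $5,4,3,4,5,0$.
- We prove the rate $N^{-\Theta(\sqrt N)}$ for $b=D$ under the weaker condition $\nu>2$, and show that no depth function improves it. This also closes a gap in the original proof (Remark 1).
- With a branch factor of the same order $\sqrt N$, we improve the regret to $N^{-(1+o(1))N/D}$, for every $b$.

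## 2. Related Works

Besides SOO, Munos (2011) introduced DOO, which has regret $e^{-cN}$ when the smoothness is known and the near-optimality dimension is zero. SequOOL (Bartlett et al., 2019) reaches $e^{-cN/\log N}$ without knowing the smoothness. In the GP setting, de Freitas et al. (2012) obtained $e^{-cN/(\log N)^{D/4}}$ on a lattice. BaMSOO (Wang et al., 2014), IMGPO (Kawaguchi et al., 2015) and GP-OO (Grosse et al., 2022) combine a GP with a tree of small branch factor. Sunkara and Tripathy (2026) adapt the partition to low-dimensional structure. None of these works determines how the regret depends on $(a,b)$.

In interval branch-and-bound, the accumulation of boxes near an optimum is known as the cluster problem (Du and Kearfott, 1994; Wechsung et al., 2014). Splitting a box into many parts has been studied there numerically (Casado et al., 2000). Our lower bound exhibits a cluster that is caused by the shape of the cells and persists even when all centre values are known.

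Several tools are borrowed. Counting near-optimal nodes and the best-first rule are due to Munos (2011). The confidence bounds follow Srinivas et al. (2012). Lemma 1 is a Kac–Rice estimate (Adler and Taylor, 2007). Lemma 4 combines the determinant argument of linear bandits (Abbasi-Yadkori et al., 2011) with a decomposition into shells around the maximiser, as used for noisy GP-UCB by Iwazaki (2025).

## 3. Preliminaries

**Bayesian Optimisation.** Let $\mu_p$ and $\sigma_p$ be the posterior mean and standard deviation given the first $p-1$ evaluations. For $\eta\in(0,1)$, put
$$\mathcal U_p=\mu_p+\beta_p^{1/2}\sigma_p,\qquad \beta_p=2\log\big(\pi^2mp^3/(3\eta)\big).$$
This is the UCB of BOO with confidence parameter $\eta/m$, which permits a union bound over all leaves. We omit the initial design. If it is independent of $f$ and enters only the posterior, it affects none of the proofs.

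**Hierarchical Partition.** Fix integers $a\ge2$ and $1\le b\le D$, and write
$$m=a^b,\qquad g=\gcd(b,D),\qquad w=a^{D-g}.$$
The procedure $P(m;a,b)$ cuts each of the $b$ longest sides of a cell into $a$ equal half-open intervals, breaking ties by the smallest index.

Write $bh=kD+j$ with $0\le j<D$. By induction, a cell of depth $h$ has side $a^{-k-1}$ in its first $j$ coordinates and side $a^{-k}$ in the others. In particular, every side lies between $a^{-1}m^{-h/D}$ and $a\,m^{-h/D}$. The remainder $j$ runs periodically through the multiples of $g$, so its largest value is $D-g$. A function applied to a node means its value at the centre of the cell.

## 4. Algorithms

### 4.1 Motivation

When $j>0$, the optimal cell is thin in $j$ coordinates. Its centre typically misses the maximiser by about $a^{-k}$ in the remaining ones. Through the mixed second derivatives of $f$, this error displaces the best choice of the thin coordinates by about $a^{-k}$, which is $a$ cell widths. We should therefore expect about $a^j$ wrong cells to have better centres than the optimal cell. An accurate model ranks them first, and the worst depths have $a^j=w$.

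### 4.2 Tree methods

A *tree method* starts from the root. At each of $N$ steps it selects a leaf, evaluates $f$ at its centre and adds its $m$ children. Its choices may depend on past observations and on independent randomness.

A *UCB method* is a tree method whose selected leaf always maximises $\mathcal U_p$ among the leaves of the same depth. The rule for choosing the depth is arbitrary.

**BOO** (Tran-The et al., 2021). A *depth function* is an integer function $h_{\max}(p)\ge\lfloor\log_2p\rfloor$. This inequality guarantees a leaf of permitted depth at every step. BOO is the UCB method that repeats the following *sweep* until the budget is spent.

> 1. Set $v_{\max}=-\infty$. Fix the *limit* of the sweep as the minimum of $h_{\max}(p)$ and the current depth of the tree.
> 2. For each $h$ from $0$ to the limit at which there is a leaf, take a leaf $z$ of depth $h$ maximising $\mathcal U_p$. If $\mathcal U_p(z)\ge v_{\max}$, evaluate and expand $z$, set $v_{\max}=\max\{v_{\max},f(z)\}$, and increase $p$.

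Every sweep makes at least one expansion. A sweep is *complete* if the budget does not cut it short.

**Best-First Search.** Let $L_1$ be the constant of Lemma 2, which depends only on the prior and $\eta$. Put
$$\delta(h)=L_1D\,a^{-2\lfloor bh/D\rfloor}.$$
At each step, expand a leaf $z$ maximising $\mathcal U_p(z)+\delta(\operatorname{depth}z)$. This is also a UCB method.

**Look-Ahead Search.** Let $q$ be a positive multiple of $D$ and put $A=m^{q/D}$. The nodes of depths $0,q,2q,\dots$ form the tree of $P(A^D;A,D)$, which we call the *coarse tree*. Run best-first search on the coarse tree, with its own $\beta_p$ and $\delta$. Whenever it selects a node, first expand the unexpanded ancestors of that node in the original tree. These extra evaluations are charged to the budget, but their values are not used.

This is a tree method for $P(m;a,b)$. Each selection compares at most $m^qN$ scores, and no continuous optimisation is needed.

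## 5. Convergence Analysis

### 5.1 Assumptions

**Assumption 1.** The function $f$ is sampled from a centred GP on $\mathbb R^D$ with a known Matérn kernel of smoothness $\nu>2$. The partition satisfies $2\le a\le N^{\log N}$.

Almost surely $f$ is $C^2$ (Adler and Taylor, 2007, Section 1.4) and has a unique maximiser $x^*$ on $\mathcal X$ (Kim and Pollard, 1990, Lemma 2.6). We work on the event $\mathcal I=\{x^*\in(0,1)^D\}$, which has positive probability because the prior has full support in $C(\mathcal X)$. The same restriction is implicit in Property 1 of Tran-The et al., which forces $\nabla f(x^*)=0$.

Constants depend only on $D$, the kernel and $\eta$. They never depend on $N,a,b,q$ or the method. Throughout, $N$ exceeds a large constant. A statement holds *with high probability* if the probability that $\mathcal I$ occurs and the statement fails is at most $\eta$.

Define
$$\Delta(x)=f(x^*)-f(x),\qquad H=-\nabla^2f(x^*),\qquad Q(y)=\tfrac12y^\top Hy,\qquad u_{k,i}=\operatorname{frac}(a^kx_i^*)-\tfrac12 .$$
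Thus $x^*-a^{-k}u_k$ is the centre of the grid cube of side $a^{-k}$ containing $x^*$.

**Lemma 1.** *There is a finite, absolutely continuous measure $\Pi$ on symmetric matrices such that $\mathbb P(\mathcal I,\ (x^*,H)\in B)\le(\mathrm{Leb}\otimes\Pi)(B)$ for every Borel set $B$.*

**Lemma 2.** *There are constants $L_1,L_2,\gamma>0$ and a sequence $\epsilon_N\to0$ with the following property. For any fixed finite set $K\subset\mathbb N$, the statements below hold on $\mathcal I$ outside an event of probability $\eta/4$.*

1. *$L_2\|x-x^*\|^2\le\Delta(x)\le L_1\|x-x^*\|^2$ on $\mathcal X$. In particular, $\|H\|\le2L_1$.*
2. *$|\Delta(x^*+y)-Q(y)|\le\epsilon_N\|y\|^2$ whenever $\|y\|\le\sqrt D/N$.*
3. *$N^{-2}\le|u_{k,i}|\le\frac12-N^{-2}$ for all $0\le k\le N$ and all $i$.*
4. *At least half of the $k\in K$ are* good, *meaning that*
$$\|u_k\|_\infty\le\tfrac12-\gamma\qquad\text{and}\qquad\Big|\sum_{l>j}H_{jl}u_{k,l}\Big|\ge\gamma\quad(1\le j<D).$$

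Proofs not given in the text are in the Supplementary Material.

At step $p$ there are at most $mp$ leaves. Given the past, the value at each leaf is Gaussian with mean $\mu_p$ and standard deviation $\sigma_p$. Since $\sum_pmp\,e^{-\beta_p/2}=\eta/2$, outside an event of probability $\eta/2$ we have
$$|f(z)-\mu_p(z)|\le\beta_p^{1/2}\sigma_p(z)\quad\text{for every }p\text{ and every leaf }z\text{ at step }p.\tag{1}$$
From now on we assume (1) and the conclusions of Lemma 2. The set $K$ is specified in Lemma 6.

### 5.2 The expansion set

Let $o_h$ be the node of depth $h$ whose cell contains $x^*$. By Lemma 2.1, $\Delta\le\delta(h)$ on this cell. Define the *expansion set*
$$J_h=\{z:\ \operatorname{depth}z=h,\ \Delta(z)\le2\delta(h)\},$$
and put $R=\sqrt{2L_1D/L_2}$ and $C_0=(1+2R)^D$.

**Lemma 3.** *(a) $|J_h|\le C_0w$ for every $h$.*

*(b) If $n\le N$ and a tree method does not expand $o_n$, then $\|x_p-x^*\|\ge N^{-2}a^{-1}m^{-n/D}$ for every $p$. Hence $r_N\ge L_2N^{-4}a^{-2}m^{-2n/D}$.*

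*Proof.* (a) Write $bh=kD+j$. The centres in $J_h$ lie within $Ra^{-k}$ of $x^*$. Their number is at most $(1+2Ra)^j(1+2R)^{D-j}\le C_0w$.

(b) By Lemma 2.3, $x^*$ is at distance at least $N^{-2}a^{-\lceil bn/D\rceil}$ from every centre of depth at most $n$, and also from the complement of the cell of $o_n$. Every expanded node deeper than $n$ lies in that complement. ∎

No tree method can expand $o_N$ in $N$ steps. Therefore $\|x_p-x^*\|\ge e^{-N^2}$ for all $p$.

The next lemma is deterministic, so it may be applied with $y=x^*$. Put $\alpha=\frac12\min\{1,\nu-2\}$.

**Lemma 4.** *Let $\tau\in(0,1)$, and let $y,x_1,\dots,x_N\in\mathcal X$ satisfy $\|x_p-y\|\ge e^{-N^2}$. Then*
$$\#\{p:\ \sigma_p(x_p)>\tau\|x_p-y\|^2\}\le C\big(\tau^{-D(1+8/\alpha)}+\log N\big).$$

Call step $p$ *ordinary* if $2\beta_p^{1/2}\sigma_p(x_p)\le\Delta(x_p)/\log N$, and *exceptional* otherwise. We have $\beta_N=O(\log^2N)$. So Lemma 2.1 and Lemma 4 with $\tau=(\log N)^{-3}$ bound the number of exceptional steps by
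$$E=(\log N)^{3D(1+8/\alpha)+1}.$$

By (1), an ordinary step satisfies
$$\mathcal U_p(x_p)\le f(x^*)-(1-1/\log N)\,\Delta(x_p).\tag{2}$$
In a UCB method, every current leaf $y$ of the selected depth has $f(y)\le\mathcal U_p(y)\le\mathcal U_p(x_p)$. At an ordinary step this gives
$$(1-1/\log N)\,\Delta(x_p)\le\Delta(y).\tag{3}$$

### 5.3 A lower bound on the number of expansions

To turn Section 4.1 into a proof, we must show that the competing cells are actually present in the tree. We therefore construct competitors whose ancestors also outrank the corresponding optimal nodes.

**Lemma 5.** *There are constants $a_0$ and $c_1\ge4/a_0$ such that the following holds for $b<D$ and $a\ge a_0$. Let $k\ge\log_2N$ be good, with $b\mid kD+D-g$. Let $h_1<\dots<h_s$ be the depths satisfying $kD<bh<(k+1)D$, and put $h_0=h_1-1$.*

*If a UCB method expands $o_{h_1},\dots,o_{h_s}$ at ordinary steps, then it expands at least $c_1w$ nodes of depth $h_s$ strictly between the expansions of $o_{h_0}$ and $o_{h_s}$.*

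**Lemma 6.** *Fix an integer $n\ge E\log N$, and take in Lemma 2*
$$K=\{k:\ bn/2\le kD\le bn-D,\ \ b\mid kD+D-g\}.$$
*If a UCB method expands $o_n$, then $N\ge c_2wn$ for a constant $c_2>0$. If the method is BOO, then moreover at least $c_2wn$ complete sweeps have limit at least $n/2$.*

*Proof.* Suppose first that $b=D$ or $a<a_0$, so that $w\le a_0^D$. Clearly $N\ge n$. In BOO, the sweep containing the first expansion at depth $d$ starts with a tree of depth at most $d$, so its limit is exactly $d$. The depths $d\in[n/2,n]$ thus give at least $n/2-1$ distinct complete sweeps.

Now let $b<D$ and $a\ge a_0$. The divisibility condition reads $(k+1)D/g\equiv1\pmod{b/g}$, which holds on one residue class. Hence $|K|\ge n/(2D)-2$. At least half of these $k$ are good, and each exceptional step violates the hypothesis of Lemma 5 for at most one $k$. So Lemma 5 applies to at least $n/(5D)$ values of $k$.

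The corresponding time intervals are disjoint. Each contains at least $c_1w\ge4$ expansions at one depth $h_s\ge n/2$, which proves the first claim. In BOO these expansions belong to different sweeps. All of those sweeps, except possibly the first and the last, lie entirely within the interval. This proves the second claim. ∎

### 5.4 The length of a sweep

Call a sweep *clean* if it is complete and has no exceptional step. At most $E$ complete sweeps are not clean.

**Lemma 7.** *(a) Suppose that $y$ is a leaf at the start of a clean sweep, and that its depth $d$ is within the limit. Then the sweep expands a node $z$ of depth at most $d$ with $\Delta(z)\le2\Delta(y)$.*

*(b) For each $n$, at most $C_0w(n+1)$ clean sweeps start with $h_{\max}(p)\ge n$ and with $o_n$ not yet expanded.*

*Proof.* (a) The node $y$ is still a leaf when the sweep reaches depth $d$. If a node is expanded there, apply (3). Otherwise $f(y)\le\mathcal U_p(y)<v_{\max}$, and we take the node that set $v_{\max}$.

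(b) At the start of such a sweep, some $o_d$ with $d\le n$ is a leaf within the limit. Since $\delta$ is non-increasing, (a) shows that the sweep expands a node of $J_0\cup\dots\cup J_n$. Each node is expanded at most once, so Lemma 3(a) applies. ∎

The test against $v_{\max}$ lets a sweep skip depths, so many sweeps need not mean proportionally many evaluations. The next lemma limits this saving.

**Lemma 8.** *There are constants $M\in\mathbb N$ and $C_3$ with the following property. Let $h\ge\log_2N$ be an integer, and let $S$ be the number of complete sweeps with limit at least $h+M$. Then BOO makes at least $S/2-C_3w(h+M)-E$ expansions at depths in $(h,h+M]$.*

*Proof.* At most $S+1\le N+1$ nodes of depth $h+M$ are ever expanded. Let $e$ be the largest integer with $m^{h+M-e}>S+1$. Then $0\le e<h+M$ and $m^{h-e}\le m^{1-M}(S+1)$. Some descendant of $o_e$ at depth $h+M$ is never expanded.

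Among the $S$ sweeps, discard those that are not clean or that start before $o_{h+M}$ is expanded. By Lemma 7(b), we discard at most $E+C_0w(h+M+1)$.

When a remaining sweep starts, the cell of $o_e$ contains a leaf of depth at most $h+M$. By Lemma 7(a), the sweep expands a node of depth at most $h+M$ with $\Delta\le2\delta(e)$. The centre of this node lies within $Ra\,m^{-e/D}$ of $x^*$.

The number of such nodes of depth at most $h$ is at most
$$\sum_{d=0}^h\big(1+2Ra^2m^{(d-e)/D}\big)^D\le C(h+1)+Ca^{2D}m^{1-M}(S+1).$$
Since $m\ge a\ge2$, a large constant $M$ gives $Ca^{2D}m^{1-M}\le\frac12$. These nodes then account for at most $C(h+1)+(S+1)/2$ sweeps. Every other remaining sweep expands a node of depth in $(h,h+M]$. ∎

### 5.5 Bounding the simple regret

Put $\ell_N=E\log^4N$, which is a fixed power of $\log N$.

**Theorem 1 (Regret of BOO).** *Under Assumption 1, each of the following holds with high probability.*

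*(a) For any given depth function, $\log(1/r_N)\le C\sqrt{N/w}\,\log a+\ell_N$.*

*(b) For $h_{\max}(p)=\lceil\sqrt{p/w}+\log_2p\rceil$, we have $\log(1/r_N)\ge c\sqrt{N/w}\,\log a-\ell_N$.*

*(c) For $h_{\max}(p)=\lceil\sqrt p\rceil$, we have $\log(1/r_N)\ge c(\sqrt N/w)\log a-\ell_N$.*

*Proof.* (a) Let $c_3=\min\{1/2,\ c_2/(8C_3)\}$, choose $C_4$ with $C_4^2>8M/(c_2c_3)$, and put
$$n=\lceil C_4\sqrt{N/w}+E\log N\rceil\le N.$$
Suppose that $o_n$ is expanded. There are at least $c_3n/(2M)$ disjoint windows $(h,h+M]$ with $h\ge\log_2N$ and $h+M\le c_3n$. For each of them, Lemma 6 gives $S\ge c_2wn$. Lemma 8 then gives at least
$$c_2wn/2-c_2wn/8-E\ge c_2wn/4$$
expansions in the window. Summing over windows yields $N\ge c_2c_3wn^2/(8M)>N$, a contradiction. So $o_n$ is not expanded, and Lemma 3(b) proves the claim.

(b) We may assume $\sqrt{N/w}\ge E\log N$, since otherwise the claim follows from $r_N\le L_1D$. Each sweep then has at most $2\sqrt{N/w}$ steps. So at least $\sqrt{Nw}/4-2-E$ clean sweeps start at a step $p\ge N/2$.

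All of these have $h_{\max}(p)\ge n:=\lfloor\sqrt{N/w}/(8C_0)\rfloor$. Their number exceeds $C_0w(n+1)$, because $w+E\le2\sqrt{Nw}/\log N$. By Lemma 7(b), $o_n$ is expanded. Hence $r_N\le\delta(n)\le L_1Da^{2-2n/D}$.

(c) Repeat (b), assuming $\sqrt N/w\ge E\log N$. Each sweep has at most $2\sqrt N$ steps, there are at least $\sqrt N/4-2-E$ clean sweeps in the second half, and we take $n=\lfloor\sqrt N/(8C_0w)\rfloor$. ∎

Changing the order of the depths removes the square root, but the factor $w$ remains.

**Theorem 2 (Regret of UCB Methods).** *Under Assumption 1, each of the following holds with high probability.*

*(a) Any given UCB method has $\log(1/r_N)\le C(N/w)\log a+\ell_N$.*

*(b) Best-first search has $\log(1/r_N)\ge c(N/w)\log a-\ell_N$.*

*Proof.* (a) Put $n=\min\{N,\lceil2N/(c_2w)+E\log N\rceil\}$. The node $o_n$ is not expanded, either because $n=N$ or by Lemma 6. Apply Lemma 3(b).

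(b) By (1), the leaf containing $x^*$ always has score at least $f(x^*)$, and hence so does the selected leaf. By (2), an ordinary step at depth $h$ therefore expands a node of $J_h$. Let $n$ be the greatest depth of an ordinary step. Then $N-E\le C_0w(n+1)$ and $r_N\le2\delta(n)$. ∎

Scoring descendants in place of centres removes $w$ as well. The rate then depends on the partition only through $m$.

**Theorem 3 (Regret of Tree Methods).** *Under Assumption 1, each of the following holds with high probability.*

*(a) Any given tree method has $\log(1/r_N)\le\frac2DN\log m+\ell_N$.*

*(b) If $m^q\le N^{\log N}$, look-ahead search has $\log(1/r_N)\ge\frac2D\big(1-\frac Cq\big)N\log m-\ell_N$.*

**Corollary 1.** *Under Assumption 1, each of the following holds with high probability.*

1. *For $b=D$, $a=\lfloor(\sqrt N/2)^{1/D}\rfloor$ and $h_{\max}(p)=\lceil\sqrt p\rceil$, BOO has $r_N=N^{-\Theta(\sqrt N)}$.*
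2. *For $b<D$, BOO has $r_N\ge e^{-C\sqrt N}$, whichever $a$ and depth function are chosen.*
3. *For $D\ge3$, $b=1$ and $m=\lfloor\sqrt N/2\rfloor$, any given UCB method has $r_N\ge e^{-2\ell_N}$.*
4. *For any $b$, $a=\lfloor(\sqrt N/2)^{1/b}\rfloor$ and $q=D\lceil\log\log N\rceil$, look-ahead search has $r_N=N^{-(1+o(1))N/D}$.*

*Proof.* Item 1 is Theorem 1(a,c) with $w=1$. For item 2, $w\ge a$ gives $\log a\le\sqrt w$ in Theorem 1(a). For item 3, use $w\ge N/5$ in Theorem 2(a). Item 4 follows from Theorem 3. ∎

**Remark 1.** The regret upper bound in item 1 is the one stated by Tran-The et al. (2021), in the precise form of their Remark 1. Their Lemma 4 is derived from the inequality $\sigma_p(x)\le C\min_i\|x-x_i\|^{\nu-D/2}$, which cannot hold when $\nu-D/2>1$. Finitely many values do not determine a directional derivative at $x_i$, so $\sigma_p$ vanishes only linearly there. Our Lemma 4 replaces this step.

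The proof of Theorem 1(c) uses (1) only for $p\ge N/2$. With their original $\beta_p$, this part of (1) fails with probability $O(m/N)$. Their bound therefore also holds with their own confidence parameter, for all $\nu>2$.

**Remark 2.** The proofs of Theorems 1 and 2 remain valid if $\mathcal U_p$ is replaced by $f$, with no exceptional steps. So even a perfect model pays the factor $w$. The theorems then describe SOO and DOO, with $N$ counting expansions. Since those algorithms pay $m$ evaluations per expansion, the GP saves a factor of order $m$ in evaluations.

## 6. Conclusion

Evaluating only the expanded node makes the branch factor of BOO free exactly when every side is cut. Otherwise a factor $a^{D-\gcd(b,D)}$ remains, and neither a better model nor a better order of depths removes it. Look-ahead does remove it, and attains the optimal exponent among tree methods.

The results are asymptotic, with constants that depend on $D$, and the lower bounds do not apply to methods that may evaluate anywhere. Two cases remain open. One is that of boundary maximisers. The other is the exact rate of the untuned depth function $\lceil\sqrt p\rceil$ when $w$ is unbounded, which Theorem 1 only brackets.

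# Supplementary Material

## 1. Proof of Lemma 1

The Matérn spectral density is a positive multiple of $(c+\|\omega\|^2)^{-\nu-D/2}$. It is even and everywhere positive. Hence $\nabla f(x)$ and $W(x)=-\nabla^2f(x)$ are independent, with non-degenerate Gaussian laws that do not depend on $x$. Let $p_0$ be the maximum of the density of $\nabla f(x)$.

Let $B$ be open, and suppose that $\mathcal I$ occurs and $(x^*,H)\in B$. For all small $t$, every $x$ within distance $t$ of $x^*$ lies in $\mathcal X$ and satisfies
$$(x,W(x))\in B,\qquad\|\nabla f(x)\|\le t(1+\|W(x)\|).$$
So the set of $x\in\mathcal X$ satisfying these two conditions has volume at least that of a ball of radius $t$. Divide by the volume of this ball and let $t\to0$. Fatou's lemma and independence give
$$\mathbb P(\mathcal I,\ (x^*,H)\in B)\le p_0\int_{\mathcal X}\mathbb E\big[(1+\|W(0)\|)^D\,\mathbf 1\{(x,W(0))\in B\}\big]\,dx.$$
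Take $\Pi$ to be the law of $W(0)$ weighted by $p_0(1+\|W\|)^D$. Outer regularity extends the inequality to Borel sets. ∎

## 2. Proof of Lemma 2

We make each item fail with probability at most $\eta/16$.

**Item 1.** On $\mathcal I$, the gradient vanishes at $x^*$ and $H$ is positive semidefinite. By Lemma 1, $H$ is almost surely non-singular. Taylor's theorem, uniqueness of $x^*$ and compactness show that $\Delta(x)/\|x-x^*\|^2$ has a positive infimum and a finite supremum on $\mathcal X\setminus\{x^*\}$. Take $L_2$ and $L_1$ to be suitable quantiles of these.

**Item 2.** On $\mathcal I$, the supremum of $|\Delta(x^*+y)-Q(y)|/\|y\|^2$ over $0<\|y\|\le\sqrt D/N$ tends to zero almost surely. Its quantiles therefore tend to zero.

**Item 3.** If $x^*$ has Lebesgue measure on $\mathcal X$, then each $u_k$ is uniform on $[-\frac12,\frac12)^D$, whatever $a$ and $k$ are. By Lemma 1 and a union bound, the failure probability is $O(N\cdot N^{-2})$.

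**Item 4.** By the same observation, $\mathbb P(\mathcal I,\ k\text{ is not good})\le\psi(\gamma)$, where $\psi(\gamma)$ is the $\mathrm{Leb}\otimes\Pi$ measure of the pairs $(u,H)$ violating the stated inequalities. This does not depend on $a$ or $k$. Each $\sum_{l>j}H_{jl}u_l$ is a non-zero polynomial, so $\psi(\gamma)\to0$ as $\gamma\to0$. By Markov's inequality, item 4 fails with probability at most $2\psi(\gamma)$. ∎

## 3. Proof of Lemma 4

Let $T$ be the second-order Taylor polynomial of $f$ at $y$. The spectral density has a finite moment of order $4+2\alpha<2\nu$, and $|e^{it}-1-it+t^2/2|\le|t|^{2+\alpha}$. The spectral representation therefore gives, in the $L^2$ norm of the prior,
$$\|f(x)-f(x')\|_{L^2}\le C\|x-x'\|,\qquad\|f(x)-T(x)\|_{L^2}\le C\|x-y\|^{2+\alpha}.\tag{4}$$
Recall that $\sigma_p(x)$ is the $L^2$ distance from $f(x)$ to the span of $f(x_1),\dots,f(x_{p-1})$.

Call $x_p$ *counted* if $\sigma_p(x_p)>\tau\|x_p-y\|^2$. Put $\rho_0=c_0\tau^{4/\alpha}$, where $c_0\le\frac12$ is a small constant.

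**Step 1: points far from $y$.** By (4), the counted points at distance more than $\rho_0$ from $y$ are $\tau\rho_0^2/C$-separated. There are at most $C\tau^{-D(1+8/\alpha)}$ of them.

**Step 2: points in one shell.** Let $d=\binom{D+2}2$ and $n=\lceil14d/\alpha\rceil$. We claim that for $\rho\le\rho_0$, the shell $\rho^{1+\alpha/4}<\|x-y\|\le\rho$ contains fewer than $n$ counted points.

Suppose that it contains $z_1,\dots,z_n$, listed in order of evaluation. Let $\phi_i\in\mathbb R^d$ list the monomials of degree at most two in $(z_i-y)/\rho$. Then $\|\phi_i\|^2\le d$, and $T(z_i)=\xi^\top\phi_i$ for a random vector $\xi$ with $\mathbb E\|\xi\|^2\le C$. Put
$$\varepsilon=\rho^{2+\alpha},\qquad V_i=\varepsilon^2I+\sum_{l<i}\phi_l\phi_l^\top,\qquad s_i=(\phi_i^\top V_i^{-1}\phi_i)^{1/2}.$$
For fixed $i$, let $t_l=\phi_l^\top V_i^{-1}\phi_i$ and $\zeta=\varepsilon^2V_i^{-1}\phi_i$. Then
$$\phi_i=\zeta+\sum_{l<i}t_l\phi_l,\qquad \varepsilon^{-2}\|\zeta\|^2+\sum_{l<i}t_l^2=s_i^2.$$
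Since $z_i$ is counted, (4) gives
$$\tau\rho^{2+\alpha/2}<\Big\|f(z_i)-\sum_{l<i}t_lf(z_l)\Big\|_{L^2}\le C\|\zeta\|+C\varepsilon\Big(1+\sum_{l<i}|t_l|\Big)\le C'\rho^{2+\alpha}(1+s_i).$$
For small $c_0$ we have $\rho^{\alpha/4}\le\tau/(2C')$, and so $s_i\ge\rho^{-\alpha/4}$. The matrix determinant lemma now yields
$$\rho^{-7d}\le\prod_{i=1}^n(1+s_i^2)=\frac{\det V_{n+1}}{\det V_1}\le\Big(1+\frac{nd}{\varepsilon^2}\Big)^d\le(2nd)^d\rho^{-6d}.$$
This is impossible when $c_0<1/(2nd)$.

**Step 3: summing over shells.** The radii $\rho_{i+1}=\rho_i^{1+\alpha/4}$ fall below $e^{-N^2}$ after $O(\log N)$ iterations. These shells cover all the points not treated in Step 1. ∎

## 4. Proof of Lemma 5

Write $u=u_k$ and $bh_t=kD+j_t$ for $1\le t\le s$. Then $1\le j_t\le j_s=D-g$. Put $G_{ij}=\sum_{l>j}H_{il}u_l$. Lemma 2.1 gives $|G_{ij}|\le C$, and $|G_{jj}|\ge\gamma$ for $j<D$ because $k$ is good.

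**Step 1: one box that improves every level.** Let $\theta\in(0,\gamma/2)$ be a small constant. Let $V$ be the set of $v\in\mathbb R^D$ with
$$v_i\operatorname{sign}(G_{ii})\in[\theta^{D-i},2\theta^{D-i}]\quad(i\le j_s),\qquad v_i=0\quad(i>j_s).$$
Put $y_j(v)=(v_1,\dots,v_j,-u_{j+1},\dots,-u_D)$. For $v\in V$ and $1\le j\le j_s$,
$$Q(y_j(v))-Q(y_j(0))=-\sum_{i\le j}v_iG_{ij}+\frac12\sum_{i,l\le j}H_{il}v_iv_l\le-\gamma\theta^{D-j}+C\theta^{D-j+1}.$$
Here we used $|v_i|\le2\theta^{D-j+1}$ for $i<j$, and $2(D-j)\ge D-j+1$. Fix $\theta$ so that the right side is at most $-\gamma\theta^D/2$ for all these $j$.

**Step 2: passing to nodes.** For $v\in V\cup\{0\}$ and $0\le t\le s$, let $z_t(v)$ be the node of depth $h_t$ containing $x^*+a^{-k}v$. Thus $z_t(0)=o_{h_t}$, and $z_t(v)$ is a child of $z_{t-1}(v)$.

Since $\|v\|_\infty<\gamma$ and $k$ is good, this point lies in the same grid cube of side $a^{-k}$ as $x^*$. Cells of depth $h_0$ are unions of such cubes, so $z_0(v)=o_{h_0}$.

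For $t\ge1$, the centre of $z_t(v)$ is $x^*+a^{-k}(y_{j_t}(v)+O(1/a))$. It lies within $\sqrt Da^{-k}\le\sqrt D/N$ of $x^*$. By Lemma 2.2,
$$a^{2k}\Delta(z_t(v))=Q(y_{j_t}(v))+O(1/a+\epsilon_N).$$
Also $\Delta(o_{h_t})\le L_1Da^{-2k}$. For $a_0$ and $N$ large, Step 1 therefore gives, for all $v\in V$ and $1\le t\le s$,
$$\Delta(z_t(v))\le\Delta(o_{h_t})-\tfrac14\gamma\theta^Da^{-2k}<(1-1/\log N)\,\Delta(o_{h_t}).\tag{5}$$

**Step 3: the competitors are expanded first.** We show by induction on $t\ge1$ that $z_t(v)$ is expanded before $o_{h_t}$. When $o_{h_t}$ is selected, the parent $z_{t-1}(v)$ has already been expanded. For $t=1$ this holds because it equals $o_{h_0}$, and for $t>1$ it follows from the inductive hypothesis. So $z_t(v)$ is in the tree. The step is ordinary, so (3) and (5) show that $z_t(v)$ is no longer a leaf.

**Step 4: counting.** The box $V$ has $j_s$-dimensional volume at least $\theta^{D^2}$. Each node of depth $h_s$ accounts for at most $a^{-j_s}=1/w$ of this volume. Hence there are at least $c_1w$ distinct nodes $z_s(v)$, where $c_1=\theta^{D^2}$. They are descendants of $o_{h_0}$, so they are expanded after it. Finally, enlarge $a_0$ so that $c_1a_0\ge4$. ∎

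## 5. Proof of Theorem 3

Part (a) is Lemma 3(b) with $n=N$.

For part (b), apply Sections 5.1 and 5.2 to $N$ steps of best-first search on the coarse tree. Look-ahead search executes an initial segment of this run. The coarse partition satisfies Assumption 1 and has $w=1$.

Let $\tilde J_t$ be its expansion set at coarse depth $t$. This set has at most $C_0$ nodes, whose centres lie within $RA^{-t}$ of $x^*$. As in Theorem 2(b), every ordinary coarse step selects a node of some $\tilde J_t$.

**Step 1: most ancestors are shared.** For $t\ge1$, selecting a node of $\tilde J_t$ expands only that node and its ancestors at depths $d\in((t-1)q,tq]$. Call the pair $(t,d)$ *bad* if $x^*$ is within $RA^{-t}$ of the boundary of its cell of depth $d$.

Together, all selections from $\tilde J_t$ expand at most $C_0$ nodes of depth $d$. If $(t,d)$ is not bad, they expand at most one, namely $o_d$.

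The sides at depth $d$ are at least $a^{-\lceil bd/D\rceil}$. So Lemma 1 gives
$$\mathbb P(\mathcal I,\ (t,d)\text{ is bad})\le CA^{-t}a^{\lceil bd/D\rceil}\le C\,2^{-\lfloor(tq-d)/D\rfloor}.$$
The sum over $d$ is bounded by a constant independent of $q$. By Markov's inequality, there is a constant $C_5$ such that, for any fixed $T$ and outside an event of probability $\eta/4$, the ordinary steps of coarse depth at most $T$ cost at most $1+(q+C_5)T$ evaluations in total.

**Step 2: spending the budget.** Take
$$T=\Big\lfloor\frac{N-q(E+1)-1}{q+C_5}\Big\rfloor,$$
which is non-negative because $q=O(\log^2N)$. The exceptional steps cost at most $qE$ evaluations, and an unfinished last coarse step costs fewer than $q$. Together with Step 1, this accounts for fewer than $N$ evaluations. Hence some ordinary step of coarse depth greater than $T$ is completed, and
$$r_N\le2L_1D\,A^{-2(T+1)}=2L_1D\,m^{-2q(T+1)/D}.$$
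Finally,
$$q(T+1)\ge(1-C_5/q)N-q(E+2),\qquad q\log m\le\log^2N,$$
which gives the stated bound. The total failure probability is at most $\eta/2+\eta/4+\eta/4=\eta$. ∎
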